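# A Noise Threshold for Approximating the Permanent-Like Quantity of a Double-Edge Factor Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—The modified normal factor graph (NFG) of Vatedka and Vontobel is closely related to a double-edge NFG whose partition sum is a permanent-like quantity in quantum information processing. One special case is the probability of a collision-free outcome in boson sampling with partially distinguishable photons. We give a fully polynomial randomized approximation scheme for this quantity whenever the edge coherences in every row and every column sum to at most 1/3. The weights and phases are otherwise arbitrary, so this extends the theorem of Jerrum, Sinclair, and Vigoda to a class of sums with interference. For indistinguishability $x$ and a matrix with at most $\Delta$ nonzero entries per row and column, it suffices that $x\Delta\le 1/3$. This is optimal up to a constant factor. For every fixed rational $x\in(0,1)$, approximation within some exponential factor is NP-hard for nonnegative matrices with $\Delta\le C/x$, where $C$ is an absolute constant.

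## I. INTRODUCTION

Let $B=(b_{ij})$ be a complex matrix and $S=(s_{ij})$ a nonnegative matrix, both of size $n\times n$ with $n\ge2$, such that $|b_{ij}|^2\le s_{ij}$. Their *permanent-like quantity* is

$$Z(B,S):=\sum_{\sigma,\tau}\ \prod_{i:\,\sigma(i)=\tau(i)}s_{i\sigma(i)}\prod_{i:\,\sigma(i)\ne\tau(i)}b_{i\sigma(i)}\,\overline{b_{i\tau(i)}},\tag{1}$$

where $\sigma$ and $\tau$ range over the permutations of $[n]$. This is the partition sum of an NFG on the complete bipartite graph. Each edge records whether it belongs to each of two perfect matchings, and it carries the positive semidefinite function $\left(\begin{smallmatrix}1&\bar b_{ij}\\ b_{ij}&s_{ij}\end{smallmatrix}\right)$.

Cao and Vontobel [2] introduced this NFG and studied the sum-product algorithm (SPA) on it numerically. Vatedka and Vontobel [1] pointed out how close it is to their modified NFG. Indeed, it arises from the modified NFG of $\left(\begin{smallmatrix}0&B\\ B^*&0\end{smallmatrix}\right)$ by raising the weight of each doubly used edge from $|b_{ij}|^2$ to $s_{ij}$.

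We call $x_{ij}:=|b_{ij}|^2/s_{ij}$ the *coherence* of an edge, with $0/0:=0$. Giving all nonzero entries of a complex matrix $A$ the same coherence $x$ yields

$$Z_x(A):=\sum_{\sigma,\tau}x^{|\{i\,:\,\sigma(i)\ne\tau(i)\}|}\prod_i a_{i\sigma(i)}\,\overline{a_{i\tau(i)}}.\tag{2}$$

If $A$ is a submatrix of an interferometer, this is the probability of the corresponding collision-free outcome for photons of indistinguishability $x$ [3], [4].

The two extremes are well understood. At zero coherence, $Z(0,S)=\operatorname{perm}(S)$. It has a fully polynomial randomized approximation scheme (FPRAS) [5], and the deterministic factor $2^{n/2}$ of the Bethe permanent [6] has been improved to $e^{o(n)}$ [7], [8]. At full coherence, $Z_1(A)=|\operatorname{perm}(A)|^2$ is #P-hard to approximate [9].

Less is known in between. The truncation algorithms of [3], [10] and the hardness result of [11] concern random interferometers. The algorithms for complex permanents in [12], [13] require a dominant diagonal or permutation. We know of no earlier relative-error algorithm for (1) that allows arbitrary weights and phases at constant coherence.

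Our two main results are the following.

**Theorem 1.** *Suppose that*

$$\sum_j x_{ij}\le\tfrac13\ \text{ for all } i,\qquad \sum_i x_{ij}\le\tfrac13\ \text{ for all } j.\tag{3}$$

*Given $B$ and $S$ with rational real and imaginary parts, and $\varepsilon\in(0,1)$, a randomized algorithm computes $Z(B,S)$ to relative error $\varepsilon$ with probability at least $3/4$. Its running time is polynomial in the input length and $1/\varepsilon$.*

*In particular, $Z_x(A)$ has an FPRAS for complex matrices $A$ with at most $\Delta$ nonzero entries per row and column, provided that $x\Delta\le1/3$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every rational $x\in(0,1)$ there is $c>1$ such that approximating $Z_x(A)$ within a factor $c^n$ is NP-hard. This holds even for nonnegative rational $A$ with at most $C/x$ nonzero entries per row and column.*

The worst-case threshold therefore lies at $x\Delta=\Theta(1)$. Three points help to place these results.

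- Theorem 1 contains the FPRAS for the permanent as the case $B=0$. It applies to outcomes of arbitrarily small probability.
- Theorem 1 is not a perturbation result. Take $m$ all-ones blocks of size $2\times2$, and cyclically join the first row of each block to the first column of the next by an entry $\sqrt2$. Then $\Delta=3$ and
$$Z_x=2^m\big((1+x^2)^m+1\big)+2\big(\sqrt2\,x(1+x)\big)^m .$$
The ratio $Z_x/Z_0$ is exponential in $m$, and there are zeros near $x^2=\mathrm i\pi/m$. So neither direct reweighting of samples from $x=0$ nor interpolation in a zero-free disc applies.
- For nonnegative $A$, both $x=0$ and $x=1$ are tractable, yet every fixed rational value in between is hard. The exponential scale in Theorem 2 is the right one, because $x^n\operatorname{perm}(A)^2\le Z_x(A)\le\operatorname{perm}(A)^2$.

The main new step is an exact representation of (1) as an average over random graphs with one cycle per component. The averaging argument for zero-freeness follows Heilmann and Lieb [14] and the method of interlacing families [15]. Defect states, their weights, and annealing are taken from [5]. We recall that a transport argument like that of Lemma 3 was recently used to count common bases of two matroids, but we could not consult that work. We therefore prove Section IV in full and claim no novelty for its method.

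Section II gives the representation, and Section III deduces a zero-free region from it. Section IV develops the counting algorithm, which Section V applies twice to prove Theorem 1. Section VI proves Theorem 2.

## II. AN AVERAGE OVER SINGLE-CYCLE GRAPHS

We regard the rows and columns as $2n$ distinct vertices. For a row $i$ and a column $j$, put $s_{ji}:=s_{ij}$, $x_{ji}:=x_{ij}$, and $b_{ji}:=\overline{b_{ij}}$. Assume (3), and fix a parameter $\gamma\ge0$. The construction has four steps.

1) For vertices $v,u$ on opposite sides, let
$$p_{vu}:=\tfrac52x_{vu}+\tfrac1n\Big(1-\tfrac52\sum_{u'}x_{vu'}\Big).$$
For each $v$ this is a probability vector, and $p_{vu}\ge\max\{\tfrac52x_{vu},\tfrac1{6n}\}$.

2) A *token* $(v,u)$ sits at $v$ and points to $u$. A list $\mathcal T$ of tokens, possibly with repetitions, defines a digraph. It has an arc of weight $s_{vu}/(2p_{vu})$ from each token $(v,u)$ to every token sitting at $u$.

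3) A directed cycle of length at least four, whose tokens sit at distinct vertices, has weight $\operatorname{Re}\prod (b_{vu}/p_{vu})$. The product is over the tokens of the cycle. All other directed cycles have weight zero. In addition, each row token is joined to each column token by a *background edge* of weight $\gamma$.

4) $W_\gamma(\mathcal T)$ is the sum, over all ways of covering every token exactly once by arcs, directed cycles, and background edges, of the product of their weights.

With one token per vertex, every out-degree is one, so every component of the digraph has a single cycle. This resembles the tractable case $n=3$ of [1], where the whole NFG is a single cycle.

**Lemma 1.** *Place one token at each vertex $v$, pointing independently to $u$ with probability $p_{vu}$. Then $\mathbb E\,W_\gamma=Z(B,S+\gamma J)$, where $J$ is the all-ones matrix.*

*Proof.* The union of two perfect matchings consists of doubled edges and even cycles. Hence (1) is a sum over partitions of the vertices into edges and cycles. An edge has weight $s_{ij}$. A cycle with alternating classes $M,M'$ has weight $2\operatorname{Re}\big(\prod_Mb_{ij}\prod_{M'}\overline{b_{ij}}\big)$.

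In $W_\gamma$, the parts of a cover constrain the pointers of disjoint sets of tokens, so the expectation factorizes. An edge receives $s_{ij}/2$ from each of its two arcs and $\gamma$ from the background. A cycle receives half of its weight from each orientation. ∎

**Lemma 2.** *Suppose that $\mathcal T$ has $n$ row tokens and $n$ column tokens, that no vertex carries more than two tokens, and that at most two vertices carry two. Then $W_\gamma(\mathcal T)$ can be computed exactly in polynomial time.*

*Proof.* We have $W_\gamma=\sum_kk!\,\gamma^kW^{(k)}$, where $W^{(k)}$ is the total weight of the partial covers by arcs and cycles that miss $k$ tokens on each side.

At most four tokens share a vertex with another token. Each is missed, or lies on one of $O(n)$ arcs, or lies on one of at most four cycles of nonzero weight. Enumerate these possibilities.

The remaining digraph has out-degree at most one, so each component has at most one cycle. Branch on whether that cycle is used, a fixed edge of it is used, or neither is used. What remains is the matching polynomial of a forest, which the SPA computes exactly. ∎

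## III. A ZERO-FREE REGION

Let $m_v$ be the number of tokens at $v$. We call a list *light* if the product of its nonzero $m_v$ is at most 8.

**Proposition 1.** *Assume (3). Let $\mathcal T$ be a light list whose tokens sit at fixed vertices and have independent pointers with arbitrary distributions. Then*

$$g(t):=\sum_{U\subseteq\mathcal T}\mathbb E\,W_\gamma(U)\prod_{\alpha\notin U}t_\alpha$$

*is nonzero whenever all $\operatorname{Re}t_\alpha>0$. Moreover, $W_\gamma(U)\ge0$ for all $U$, and $W_\gamma(U)\ge\gamma^k$ if $U$ has $k$ tokens on each side.*

*Proof.* We begin with $\gamma=0$. Let each token $(v,u)$ keep just one of its $m_u$ outgoing arcs, chosen uniformly and independently. Multiply the weight of that arc by $m_u$, and multiply each cycle weight by the corresponding product of the $m_u$. This preserves the expectation of every $W_0(U)$.

*A fixed outcome.* Fix all pointers and all kept arcs. The cycles of the underlying simple graph are exactly the directed cycles of length at least four, and they are vertex-disjoint. Choose a skew-Hermitian matrix $H$ such that $|H_{\alpha\beta}|^2$ is the total weight of the kept arcs between $\alpha$ and $\beta$.

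In the expansion of $\det(\operatorname{diag}(t)+H)$, an edge contributes $|H_{\alpha\beta}|^2$. The two orientations of a cycle together contribute $-2\operatorname{Re}\prod H_{\alpha\beta}$. For a cycle of nonzero weight, the absolute value of that weight divided by $\prod|H_{\alpha\beta}|$ is at most

$$\prod_{(v,u)}\sqrt{2m_ux_{vu}/p_{vu}}\ \le\ \sqrt8\,(4/5)^2\ <\ 2.$$

We can therefore choose the phase of one edge on each cycle so that every cycle contributes exactly its weight. Then $g(t)=\det(\operatorname{diag}(t)+H)$. This is nonzero because the Hermitian part of the matrix is positive definite.

Each principal submatrix of $H$ has the form $\left(\begin{smallmatrix}0&K\\-K^*&0\end{smallmatrix}\right)$, whose determinant is nonnegative. Averaging over the kept arcs gives $W_0(U)\ge0$. The claims about $W_\gamma(U)$ follow by summing over the background edges.

*Averaging.* Write $g=t_\alpha g_0+g_1$, where $g_0$ and $g_1$ do not involve $t_\alpha$. The polynomial $g_0$ is not identically zero, since its top coefficient is one. By Hurwitz's theorem, $g$ is zero-free on the product of right half-planes if and only if $g_0$ is zero-free there and $\operatorname{Re}(g_1/g_0)\ge0$.

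Now $g_0$ does not depend on the choices of token $\alpha$, and the condition on $g_1$ is convex. Hence averaging over the choices of $\alpha$ preserves zero-freeness. We do this for one token after another.

*Background edges.* Adding the background edge $\alpha\beta$ replaces $g_1$ by $g_1+\gamma\,\partial_\beta g_0$. As a polynomial in $t_\beta$, $g_0$ has no root with positive real part. So $\operatorname{Re}(\partial_\beta g_0/g_0)\ge0$, and zero-freeness is preserved again. ∎

With one token per vertex and $\gamma=0$, Proposition 1 is a Heilmann–Lieb theorem for the permanent-like quantity. Its coefficients are the values of (1) on all square submatrices.

## IV. SUMMING A RAYLEIGH FUNCTION OVER TRANSVERSALS

### A. Definitions

Let $\Omega_1,\dots,\Omega_n$ be disjoint sets of size $n$, called *blocks*. Let $G$ be a symmetric function of $n$ elements of their union. When an argument of $G$ is a set, we sum over its elements. For a list $X$, we write $X_{-a}$ or $X_{-ab}$ for the list with the indicated slots deleted.

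Consider any list $X$ of $n+2$ nonempty sets, each contained in a block, in which every block occurs. Put $g(t):=\sum_{a<b}G(X_{-ab})t_at_b$. We call $G$ *Rayleigh* if

$$\partial_ag(t)\,\partial_bg(t)\ \ge\ g(t)\,\partial_a\partial_bg(t)\qquad\text{for all real }t\text{ and }a\ne b,\tag{4}$$

for every such list, and if this remains true when $G$ is multiplied by a product of positive weights attached to the elements.

A *perfect state* has one element from each block. For $a\ne j$, a *state of type $(a,j)$* has one element from each block other than $\Omega_a$, together with a marked extra element of $\Omega_j$. Let $z$ and $z_{aj}$ be the sums of $G$ over these classes, and put $z_{jj}:=z$.

**Proposition 2.** *Let $G$ be Rayleigh, with values in $[2^{-L},2^L]$ on all states. Suppose that for every $\xi\in(0,1)$, the value of $G$ at a state can be computed to relative error $\xi$, with failure probability at most $\xi$, in time $\operatorname{poly}(n,L,1/\xi)$. Then $z$ can be computed in the same sense.*

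The proof occupies the rest of this section. We first note that

$$z_{ba}\,z_{aj}\le4\,z\,z_{bj}\qquad(a\ne b).\tag{5}$$

This is trivial for $a=j$. Otherwise, append extra copies $a'$ and $j'$ of $\Omega_a$ and $\Omega_j$ to the list of all blocks. Apply (4) to the slots $a,a'$ at $t=e_{j'}+\theta e_b$, where the $e$'s are unit vectors. This gives $(z+\theta z_{bj})^2\ge\theta z_{ba}z_{aj}$. Now take $\theta=z/z_{bj}$.

### B. The Markov Chain

A *frame* is a list $y=(y_0,y_1,\dots,y_n)$ with $y_i\in\Omega_i$ for $i\ge1$, and $y_0\in\Omega_j$ for some $j$. The state $y_{-a}$ is perfect if $a\in\{0,j\}$. Otherwise it has type $(a,j)$, with $y_0$ marked.

Choose positive weights $w_{aj}$, with $w_{jj}:=1$. We call them *good* if

$$1/4\le w_{aj}z_{aj}/z\le4\qquad\text{for all }a,j.$$

Let $\pi:=G$ on perfect states and $\pi:=w_{aj}G$ on states of type $(a,j)$. Let $\bar\pi$ be its normalization, and let $\mu$ be the distribution proportional to $G$ on perfect states. For good weights, the total mass of $\pi$ is at most $4n^2z$.

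There are at most $2n^3$ ways to complete a state to a frame and then delete another slot. The chain proposes each of them with probability $1/(4n^3)$ and accepts by the Metropolis rule for $\pi$. It is lazy and reversible. Its Dirichlet form is

$$\mathcal E(f):=\sum_{y}\sum_{a<b}\min\{\pi(y_{-a}),\pi(y_{-b})\}\,\big(f(y_{-a})-f(y_{-b})\big)^2$$

divided by $4n^3$ times the total mass of $\pi$.

### C. A Transport Inequality

Fix $j$ and a list $X$ of nonempty sets $X_0\subseteq\Omega_j$ and $X_i\subseteq\Omega_i$ for $i\in[n]$. Let $\mathcal E_X$ be the part of $\mathcal E$ that comes from frames in $X_0\times\dots\times X_n$. Put $c_a:=G(X_{-a})$, and let $\bar f_a$ be the $G$-weighted mean of $f$ over the states in $X_{-a}$.

**Lemma 3.** *For every $b\in[n]$,*

$$(\bar f_0-\bar f_b)^2\le\mathcal E_X(f)\Bigg(\frac1{c_0}+\frac1{w_{bj}c_b}+\sum_{\substack{a\ne0,b\\|X_a|\ge2}}\frac{G(X_{-0b},X_a)}{w_{aj}\,c_0c_b}\Bigg).$$

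*Proof.* We split the sets of $X$ into singletons, one slot at a time: first slot $0$, then slot $b$, then the others. This gives a tree whose leaves are frames. Each node $Y$ will carry a vector $\delta\in\mathbb R^{n+1}$ satisfying

$$\sum_e\delta_e\,G(Y_{-e})=0.\tag{6}$$

At the root, $\delta_0=1/c_0$, $\delta_b=-1/c_b$, and the other coordinates are zero.

Suppose that slot $a$ is split at $Y$, with children $Y^\alpha$ for $\alpha\in X_a$. Put

$$c:=G(Y_{-a}),\qquad m_\alpha:=\sum_{e\ne a}\delta_e\,G(Y^\alpha_{-e}).$$

The child $Y^\alpha$ inherits $\delta$, except that its coordinate $a$ becomes $\delta_a^\alpha:=-m_\alpha/c$. Thus (6) holds at the child. Also $\sum_\alpha m_\alpha=-\delta_ac$, so $\sum_\alpha\delta_a^\alpha=\delta_a$.

*Conserved quantities.* Define

$$\Lambda:=\sum_e\delta_e\,(Gf)(Y_{-e}),\qquad H_a:=\sum_{\substack{\alpha,\alpha'\in X_a\\ \alpha\ne\alpha'}}\ \sum_{\substack{e<e'\\ e,e'\ne a}}\delta_e\delta_{e'}\,G(Y_{-aee'},\alpha,\alpha').$$

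Each term is linear either in the set being split or in the corresponding coordinate of $\delta$, and it does not involve the other. Hence the value of $\Lambda$ at a node is the sum of its values at the children. The same is true of $H_a$ until slot $a$ is split.

*The cost of one slot.* Let $E_a$ be the sum of $\delta_a^2\,G(y_{-a})$ over all leaves $y$. Coordinate $a$ does not change after slot $a$ is split. So $E_a$ is the sum of $\sum_\alpha m_\alpha^2/c$ over the nodes at which slot $a$ is split.

At such a node, replace slot $a$ by two distinct singletons $\{\alpha\},\{\alpha'\}$. Apply (4) to these two slots, with $t=0$ on them and $t=\delta$ elsewhere. The left side of (4) is then $m_\alpha m_{\alpha'}$. Summing over $\alpha\ne\alpha'$ gives $cH_a\le(\delta_ac)^2-\sum_\alpha m_\alpha^2$, that is,

$$\sum_\alpha m_\alpha^2/c\ \le\ \delta_a^2c-H_a.\tag{7}$$

For $a\in\{0,b\}$, only one coordinate other than $a$ is nonzero at these nodes, so $H_a=0$. This gives $E_0\le1/c_0$ and $E_b\le1/c_b$.

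For any other $a$, we have $\delta_a=0$ at these nodes. Conservation of $H_a$ gives

$$E_a\le-H_a(\text{root})\le\frac{G(X_{-0b},X_a)}{c_0c_b}.$$

If $X_a$ is a singleton, then $H_a=0$ and so $E_a=0$.

*Conclusion.* At the root, $\Lambda=\bar f_0-\bar f_b$. At a leaf $y$, let $y^*$ be a state of largest $\pi$-weight among the $y_{-a}$. By (6) and conservation of $\Lambda$,

$$\bar f_0-\bar f_b=\sum_y\sum_a\delta_a\,G(y_{-a})\big(f(y_{-a})-f(y^*)\big).$$

By the Cauchy–Schwarz inequality, its square is at most $\mathcal E_X(f)\big(E_0+\sum_{a\ge1}E_a/w_{aj}\big)$. ∎

**Lemma 4.** *Suppose that the weights are good, and put $\eta:=(16n\,\mathcal E(f)/z)^{1/2}$. Then the $G$-weighted mean of $f$ on any type differs from $\mathbb E_\mu f$ by at most $\eta$. Moreover, $\operatorname{Var}_\mu f\le n\|f\|_\infty\,\eta$.*

*Proof.* For type $(b,j)$, apply Lemma 3 with every set equal to its whole block. By (5), the factor in parentheses is at most

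$$\frac5z+\sum_{a\ne0,b}\frac{4z_{aj}z_{ba}}{z^2z_{bj}}\le\frac{16n}z.$$

For the variance, reveal the blocks in order. Let $\rho$ be a choice from the first $j-1$ blocks. Superscripts will denote restriction to states with a given prefix. Then $z\operatorname{Var}_\mu f=\sum_j\sum_\rho V_\rho$, where

$$V_\rho:=\sum_{\{\alpha,\beta\}\subseteq\Omega_j}\frac{z^{\rho\alpha}z^{\rho\beta}}{z^\rho}\big(\bar f^{\rho\alpha}-\bar f^{\rho\beta}\big)^2.$$

Apply Lemma 3 with $b=j$, $X_0=\{\alpha\}$, $X_j=\{\beta\}$, the singletons of $\rho$ in the earlier slots, and whole blocks in the later slots. This gives

$$V_\rho\le\mathcal E_\rho R_\rho,\qquad R_\rho:=1+\sum_{a>j}\frac{z^\rho_{ja}}{w_{aj}z^\rho},$$

where $\mathcal E_\rho$ is the sum of the corresponding $\mathcal E_X(f)$. For fixed $j$ these use disjoint sets of frames, so $\sum_\rho\mathcal E_\rho\le\mathcal E(f)$. By (5), $\sum_\rho z^\rho R_\rho\le16nz$.

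We also have $V_\rho\le z^\rho\|f\|_\infty^2$. Taking the geometric mean of the two bounds on $V_\rho$ and applying Cauchy–Schwarz gives

$$\sum_\rho V_\rho\le\|f\|_\infty\sum_\rho(\mathcal E_\rho z^\rho R_\rho)^{1/2}\le\|f\|_\infty\,z\,\eta.$$

Summing over $j$ completes the proof. ∎

### D. Sampling and Annealing

**Lemma 5.** *Suppose that the weights are good. For $\zeta\in(0,1)$ there is $T=\operatorname{poly}(n,1/\zeta)$ with the following property. Start the chain from a nonnegative measure $\nu\le8n^2\bar\pi$ of mass $|\nu|\le1$. After $T$ steps, the measure of each type, and of each set of perfect states, is within $\zeta$ of $|\nu|$ times its $\bar\pi$-measure.*

*Proof.* Let $f$ be the density with respect to $\bar\pi$ after $T$ steps. Then $0\le f\le8n^2$. The spectrum of the chain lies in $[0,1]$, so the Dirichlet form of $f$ is at most $(8n^2)^2/T$. Hence $\mathcal E(f)/z\le\operatorname{poly}(n)/T$.

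By Lemma 4, $f$ is close to the constant $\mathbb E_\mu f$ in $L^2(\mu)$, and its mean on every type is close to the same constant. Its overall mean is $|\nu|$, so this constant is close to $|\nu|$. All errors are at most $\operatorname{poly}(n)\,T^{-1/8}$. ∎

Lemma 5 gives a *refresh* procedure. Start from a distribution on perfect states that is at most $2\mu$, and hence at most $8n^2\bar\pi$. Run batches of $T$ steps until a batch ends in a perfect state, using at most $r=O(n^2\log(1/\zeta))$ batches.

The measure of the unfinished runs stays below $8n^2\bar\pi$, so Lemma 5 applies to every batch. Perfect states have $\bar\pi$-measure at least $1/(4n^2)$. The output is therefore within $O(r\zeta)$ of $\mu$ in total variation.

*Proof of Proposition 2.* Assume first that $G$ can be evaluated exactly. Fix a reference element in each block, and multiply $G$ by $\lambda$ for each argument that is not a reference element. The resulting function is Rayleigh. Let $\lambda$ increase from $\lambda_0:=\zeta\,2^{-2L}n^{-n}$ to $1$, in ratios of at most $1+1/(4n)$. This takes $\operatorname{poly}(n,L,\log(1/\zeta))$ phases. We index $\mu$ and $z$ by the phase $k$.

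At $\lambda_0$, the mass of each class of states is within a factor $1+\zeta$ of the value of its all-reference state. This gives $z_0$, a sample within $\zeta$ of $\mu_0$, and weights that are good for phases $0$ and $1$.

Between consecutive phases, the value of each state grows by a factor between $1$ and $e^{1/4}$. In particular, $\mu_{k-1}\le2\mu_k$. Suppose that good weights have been stored for all phases up to $k$. Refreshing through these phases, starting from the reference state, gives a sample from $\mu_k$. By coupling, the errors of the phases add.

We use independent samples of this kind, each generated from scratch, for two purposes.

- Run one more batch and record the class of the final state. Every class has $\bar\pi$-measure at least $1/(16n^2)$, so polynomially many runs estimate all these measures within a factor $1.1$. Multiply $w_{aj}$ by the estimated ratio of the measure of the perfect states to that of type $(a,j)$. The new weights are good for phase $k+1$.
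- Estimate $z_{k+1}/z_k$. This is the mean under $\mu_k$ of $\lambda_{k+1}/\lambda_k$ raised to the number of non-reference elements, a variable with values in $[1,2]$.

By Hoeffding's inequality, polynomially many samples make all estimates sufficiently accurate, except with probability $\xi/4$. The product of the estimated ratios with $z_0$ then has relative error at most $\xi/2$. Take $\zeta$ to be a sufficiently small inverse polynomial, so that the sampling errors also total at most $\xi/4$.

Finally, $G$ enters only through the initial values and the acceptance probabilities. Evaluating it with relative error and failure probability $\xi'$ changes each step with probability $O(\xi')$. It suffices to take $\xi'$ to be a small multiple of $\xi$ divided by the number of steps. ∎

## V. PROOF OF THEOREM 1

Let $\gamma>0$. We apply Proposition 2 once to the rows and once to the columns. In each case, a block consists of the $n$ tokens sitting at one vertex. For a list of tokens, let $p(\cdot)$ denote the product of their probabilities $p_{vu}$.

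*The rows.* Fix a list $\mathcal C$ of $n$ column tokens in which at most one column is doubled. For a list $\mathcal R$ of $n$ row tokens, put

$$G_{\mathcal C}(\mathcal R):=p(\mathcal R)\,W_\gamma(\mathcal R,\mathcal C).$$

We check that $G_{\mathcal C}$ is Rayleigh. Take a list of $n+2$ weighted sets as in Section IV-A. After normalization, each set is a random row token. Together with $\mathcal C$ these form a light list, because the row multiplicities have product at most 4 and the column multiplicities have product at most 2.

In the polynomial of Proposition 1, let all column variables tend to zero. Only the terms that miss exactly two row tokens survive. The limit is the quadratic $g$ of Section IV-A, up to positive rescalings.

By Hurwitz's theorem, $g$ is zero-free on the product of right half-planes. Since $g$ is homogeneous, it is also zero-free on the product of upper half-planes. A real multi-affine polynomial with this property satisfies (4) at all real points [16, Theorem 5.6].

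By Lemma 2, $G_{\mathcal C}$ is exactly computable on states. By Proposition 1, its values on states are positive, and their logarithms are polynomially bounded in the input length and $\log(1/\gamma)$. Proposition 2 therefore approximates the sum of $G_{\mathcal C}$ over perfect row states.

*The columns.* For a list $\mathcal C$ of $n$ column tokens, put

$$G(\mathcal C):=p(\mathcal C)\sum_{\mathcal R\text{ perfect}}p(\mathcal R)\,W_\gamma(\mathcal R,\mathcal C).$$

The same argument, now with one random token at each row, shows that $G$ is Rayleigh. Its values on states satisfy the same kind of bounds, and we have just shown how to approximate them. A second application of Proposition 2 approximates the sum of $G$ over perfect column states. By Lemma 1, this sum is $Z(B,S+\gamma J)$.

*Removing the background.* The number $Z(B,S)$ is rational and nonnegative. For some $L$ polynomial in the input length, it is either zero or at least $2^{-L}$, and it differs from $Z(B,S+\gamma J)$ by at most $\gamma2^L$ when $\gamma\le1$. Take $\gamma=\varepsilon2^{-2L-3}$ and estimate to relative error $\varepsilon/3$. Output zero if the estimate is below $2^{-L-1}$, and output the estimate otherwise.

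For $Z_x(A)$, take $B=\sqrt x\,A$ and $s_{ij}=|a_{ij}|^2$. The algorithm uses only products of an even number of entries of $B$, so all arithmetic remains rational. ∎

## VI. HARDNESS ABOVE THE THRESHOLD

Fix a rational $x\in(0,1)$. Unless stated otherwise, every edge below has matrix entry 1. It therefore contributes $\sqrt x$ if it lies in exactly one of the two matchings, and 1 otherwise.

A *gadget* is a bipartite graph with designated *port* vertices. Its signature $F(y,y')$ is the total weight of the pairs of matchings that cover all other vertices and cover exactly the port sets $y$ and $y'$. Since every edge function is positive semidefinite, so is $F$.

### A. Amplifying the Coherence

The first gadget uses bosonic bunching, in a way reminiscent of photon distillation [17]. It is $K_{N+1,N+1}$ with one edge $ij$ removed, and its ports are $i$ and $j$. A matching covers both ports or neither, so the gadget acts as a single edge. We index its signature by $\{0,1\}$.

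**Lemma 6.** *Suppose that $xN\ge7$. Up to the constant factor $F_{00}$, this gadget is an edge with function $\left(\begin{smallmatrix}1&b\\b&s\end{smallmatrix}\right)$, where $b>0$ and $36/49\le b^2/s\le1$.*

*Proof.* Fix the second matching. A row covered by both matchings contributes $x+(1-x)[\sigma=\tau\text{ at this row}]$. Equivalently, the row is free with probability $x$ and is otherwise forced to agree in the two matchings. With $K\sim\operatorname{Bin}(N,x)$, counting the possible first matchings gives

$$F_{00}=N!\,\mathbb E[K!],\qquad F_{10}=\sqrt x\,N!\,\mathbb E[K\cdot K!],\qquad F_{11}\le N\cdot N!\,\mathbb E[(1+xK)K!].$$

The last bound ignores the absence of $ij$ from the first matching.

Under the law tilted by $K!$, the variable $N-K$ is Poisson with parameter $(1-x)/x$, conditioned to be at most $N$. Hence the tilted mean $\bar K$ of $K$ is at least $N-1/x$. It follows that

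$$\frac{b^2}s=\frac{F_{10}^2}{F_{00}F_{11}}\ge\frac{x\bar K^2}{N(1+x\bar K)}\ge\Big(1-\frac1{xN}\Big)^2\ge\frac{36}{49}.$$

The upper bound follows from positive semidefiniteness. ∎

We take $N:=\lceil7/x\rceil$ and put $x':=b^2/s$. From now on, we divide out the known factor $F_{00}$ for every amplified edge.

### B. An All-or-Nothing Gadget

**Lemma 7.** *For every $\epsilon>0$ there is a gadget with nonnegative rational entries, two port rows, two port columns, and maximum degree at most $3N+1$, in which each port has degree 3. Its diagonal signature $F(y,y)$ equals 1 if $y$ is empty and lies in $[1,2]$ if $y$ contains all four ports. It is at most $\epsilon^2$ if $y$ consists of one row and one column, and it is zero otherwise.*

*Proof.* We describe the gadget as an acyclic digraph. Each internal node stands for a row and a column joined by an edge. Each arc stands for an edge from the row of its tail to the column of its head. Matchings then correspond to families of disjoint paths from port rows to port columns.

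Take $h$ layers, each consisting of three directed paths, or *tracks*, with $\ell$ nodes. Join the end of every track to the start of every track in the next layer by an amplified edge. Join each port row to the three track starts of the first layer, using the entry $\sqrt\theta$. Join the three track ends of the last layer to each port column.

Let $F_k$ be the diagonal signature with $k$ ports covered on each side. Clearly $F_0=1$.

Suppose that each matching contains one path. A layer in which the two paths use different tracks contributes at most $x^\ell$. Each junction contributes at most $s$. Therefore

$$F_1\le\theta\,s^{h-1}(3+6x^\ell)^h.$$

Now suppose that each matching contains two paths. All terms are nonnegative, so we may keep only those in which both matchings use the same two tracks in every layer. At a junction, their pairings either agree or differ, for a total weight of $2s^2+2b^4$. Therefore

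$$F_2\ge\theta^2\,3^h\big(2s^2(1+x'^2)\big)^{h-1}.$$

The lower bound on $F_2/F_1^2$ grows with each layer by the factor

$$\frac{2(1+x'^2)}{3(1+2x^\ell)^2}.$$

Since $(36/49)^2>1/2$, this factor exceeds one when $\ell$ is large. Choose such an $\ell$, and then choose $h$ so that $F_2/F_1^2\ge2\epsilon^{-4}$. This ratio does not depend on $\theta$. Finally, choose a rational $\sqrt\theta$ with $F_2\in[1,2]$. ∎

### C. Proof of Theorem 2

We use Petrank's gap theorem for three-dimensional matching [18]. It provides constants $d$ and $\delta>0$ with the following property. Given three sets of size $m$ and a family of triples in which each element occurs at most $d$ times, it is NP-hard to distinguish between these two cases:

- some $m$ triples are disjoint;
- every disjoint subfamily has at most $(1-\delta)m$ triples.

Create a row for each element of the first two sets and two columns for each element of the third. For each triple, attach the gadget of Lemma 7 to its two rows and two columns. The resulting matrix has size $n=O_x(m)$. Its maximum degree is at most $\max\{3N+1,3d\}\le C/x$, where $C:=\max\{25,3d\}$.

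Let $Z$ be its normalized partition sum. In the first case, $Z\ge1$.

In general, each matching assigns every port to one of its gadgets. Let $y$ range over these assignments, of which there are at most $d^{4m}$. Positive semidefiniteness gives

$$Z\le\Big(\sum_y\prod_{\text{gadgets }q}\sqrt{F(y_q,y_q)}\Big)^2.$$

In the second case, at most $(1-\delta)m$ gadgets receive all four of their ports. So every nonzero term has at least $2\delta m$ gadgets that receive exactly two. Hence

$$Z\le\big(d^{4m}\,2^{m/2}\,\epsilon^{2\delta m}\big)^2\le2^{-m}$$

for a sufficiently small constant $\epsilon$. The two cases differ by a factor $2^m$, which is exponential in $n$. ∎

## VII. CONCLUDING REMARKS

Theorems 1 and 2 locate the threshold only up to a constant factor, and we have not optimized either constant. The algorithm is randomized, and its running time is a polynomial of high degree. It remains open whether a deterministic or message-passing algorithm attains a comparable guarantee under (3). Unless P = NP, Theorem 2 rules out a subexponential approximation factor for every deterministic polynomial-time algorithm on the double-edge NFG without a restriction on the coherence.
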